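\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, appendix, enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mt}{\leftrightarrow}
\DeclareMathOperator{\re}{Re}

\title{Identifiability of spatio-temporal Hawkes processes\\ from counts in two regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-exciting events are often reported only as counts per time bin and per region. Approximation theory for such data lets the bins and regions shrink. We keep both fixed and determine exactly what the counts identify. For a Hawkes process with isotropic spatial triggering, the counts inside and outside a single bounded region determine the temporal kernel, the spatial kernel and the law of the unobserved productivities, at any temporal resolution. In the plane they also determine the background intensity up to averaging over the symmetries of the partition, and this is the only ambiguity. Two count series, for a scalene triangle and its complement, therefore determine the whole model. No parametric form, smoothness or moment condition is imposed in space. The temporal kernel needs a regular tail, as the exponential and Omori kernels have. The proof rests on a complete invariant that holds for arbitrary spatial kernels and domains. We also treat anisotropic kernels on grids, construct a strongly consistent nonparametric estimator, prove a logarithmic lower bound for estimating the background, and identify the ETAS model without locations or magnitudes.
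\end{abstract}

\section{Introduction}
Earthquakes, crimes and infections tend to be followed by further events nearby. The spatio-temporal Hawkes process \cite{hawkes,ogata,mohler} describes this with a background intensity, which says where events arise spontaneously, and an excitation kernel, which says when and where they trigger others. These two functions are usually the objects of scientific interest. They are identifiable without parametric assumptions when every time and location is recorded \cite{miscouridou}.

Often, however, the record is a table of counts, such as weekly totals for a few administrative districts. The districts may be much larger than the range of the kernel, and a longer record does not make them smaller. It is then unclear whether the data say anything about structure below the size of a district. For a Poisson process they do not, since only the integral of the intensity over each district can be recovered.

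Two kinds of methods are used for such data. One imputes the missing times or locations \cite{shlomovich,chen,holbrook,zhou}. Within this approach, Zhou and Papadogeorgou \cite{zhou} prove that the parameters of several model specifications are identifiable after aggregation, which is the closest earlier result. The other works with the count series itself, through autoregressive approximations \cite{kirchner}, its spectral density \cite{cheysson}, or coarse-grained kernels \cite{koyama}.

Uda and Koyama \cite{uda} recently extended coarse-graining to space. They replace the spatial kernel by a matrix of cell averages, computed from prescribed within-cell densities, and bound the errors in the mean and autocovariance as the bins and cells shrink. They then fit the Epidemic-Type Aftershock Sequence (ETAS) model to counts, with locations and magnitudes discarded, and forecast with the fitted continuous model. This raises a question that small-cell asymptotics cannot answer: how much of the continuous model is determined by counts on a \emph{fixed} partition? To our knowledge, no earlier result covers an unrestricted background and spatial kernel seen through finitely many regions.

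In this paper we answer the question for kernels that factor into a temporal and a spatial part, as in \cite{uda}. Almost nothing is lost. The descendants of an event spread across region boundaries in a way that depends on where the event occurred, so self-excitation carries information about position within a cell. Two obstacles must be overcome to use this information. The counts do not show which event triggered which, and the kernel that converts position into counts is itself unknown.

We deal with these in turn. First, we show that the counts determine the law of the family tree of a cluster, with its vertices labelled by region. This gives a necessary and sufficient condition for two models to produce the same counts (Theorem~\ref{thm.general}). The condition is a labelled, directed form of fractional isomorphism, whose relation to trees is known for graphs and graphons \cite{dvorak,grebik} and for their branching processes \cite{hladky}. In those works the tree statistics are given, whereas here they must be extracted from binned times. Second, we reconstruct Euclidean geometry from this invariant. For isotropic kernels, one bounded cell identifies the entire triggering mechanism (Theorem~\ref{thm.isotropic}). In the plane, the background is identified exactly up to the symmetries of the partition (Theorem~\ref{thm.plane}).

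Section~\ref{sec.model} specifies the models. Section~\ref{sec.ident} states the identifiability results. Section~\ref{sec.estimation} treats estimation and the ETAS model, and Section~\ref{sec.discussion} discusses limitations. The longer proofs are in the appendices.

\section{Spatio-temporal Hawkes processes}\label{sec.model}
We use the cluster construction \cite{oakes}. An event has a time and a type $e$ in a standard Borel space $E$. The type includes the location and any mark. A \emph{model} consists of a finite measure $\mu$ on $E$, a kernel $Q$ of finite measures on $E$, a probability density $\phi$ that vanishes on $(-\infty,0]$, and a measurable map $c$ from $E$ to a countable set $I$ of region labels.

Immigrants form a Poisson process on $\R\times E$ with intensity $dt\,\mu(de)$. Each event $(t,e)$ independently has children according to a Poisson process with intensity $\phi(s-t)\,ds\,Q(e,de')$. An immigrant and its descendants form a cluster. We assume that there is some excitation, $\mu Q(E)>0$, and that the mean cluster size $\sum_{n\ge0}Q^n(e,E)$ is finite for every $e$ and $\mu$-integrable. The process is then stationary in time with a finite total rate.

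The data are the counts
\[
X_{i,k}=\#\{\text{events }(t,e):\ c(e)=i,\ k\Delta t\le t<(k+1)\Delta t\},\qquad i\in I,\ k\in\Z .
\]
The width $\Delta t>0$ is arbitrary, and we take it as the unit of time. Two models with the same label set are \emph{equivalent} if their arrays $(X_{i,k})$ have the same law. Primes always refer to the second model.

We say that $\phi$ has a \emph{regular tail} if $\phi(t)>0$ for large $t$ and, for some $\eta\in[0,\infty)$,
\begin{equation}\label{eq.tail}
\frac{\phi(t+s)}{\phi(t)}\to e^{-\eta s}\quad(t\to\infty),\qquad\text{uniformly for $s$ in compact sets}.
\end{equation}
This holds for exponential, gamma and log-normal densities, and for the Omori law with or without an exponential taper. It does not depend on the unit of time. It implies $\phi(t)=O(\int_t^{t+1}\phi)$, and hence, along the integers,
\begin{equation}\label{eq.tail2}
\phi(g)\to0,\qquad \log\phi(g)=-\eta g+o(g).
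\end{equation}
The second relation follows by summing $\log\{\phi(g+1)/\phi(g)\}\to-\eta$.

The model of \cite{uda} is the case in which $E=A$ is a bounded domain divided into cells $S_1,\dots,S_d$ and
\begin{equation}\label{eq.uk}
\mu(dx)=\mu(x)dx,\qquad Q(y,dx)=\alpha f(x,y)dx,\qquad \int_Af(x,y)dx=1,\quad 0<\alpha<1 .
\end{equation}

Our main case is the \emph{Euclidean model} on $\R^q$, with conditional intensity
\begin{equation}\label{eq.intensity}
\mu(x)+\sum_{t_j<t}m_j\,\phi(t-t_j)\,f_{m_j}(x-x_j).
\end{equation}
Here $\mu\ge0$ is integrable and nonzero. The productivities $m_j>0$ are unobserved independent marks with law $p$ and mean $\alpha<1$. Each $f_m$ is a probability density, jointly measurable in $(m,x)$. The unmarked process has $p=\delta_\alpha$. In the general notation, $E=\R^q\times(0,\infty)$, the immigration measure is $\mu(x)dx\,p(dm)$, and
\[
Q((x,m),dy\,dm')=m\,f_m(y-x)\,dy\,p(dm').
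\]
The label of an event is the cell containing it in a known Borel partition $\{S_i\}_{i\in I}$ of $\R^q$ into cells of positive volume. The model is \emph{isotropic} if every $f_m$ is radial.

\section{Identifiability from aggregated counts}\label{sec.ident}

\subsection{General kernels}
The \emph{shape} of a cluster is its rooted family tree, with each vertex labelled by its region, up to isomorphism. Shapes form a countable set $\mathbb T$. Let $\Pi_e$ be the law of the shape when the root has type $e$, and put $\Pi=\int\Pi_e\,\mu(de)$.

\begin{dfn}
The \emph{signature} of a type $e$ is
\[
\Psi(e)=(c(e),\Lambda_e)\in\Sigma:=I\times\ell^1_+(\mathbb T),\qquad \Lambda_e=\int\Pi_{e'}\,Q(e,de').
\]
\end{dfn}

The signature records the region of an event and, for each shape, the expected number of its children whose subtrees have that shape. We write $\Psi_*\mu$ for the image of $\mu$ under $\Psi$.

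\begin{thm}\label{thm.general}
Consider two models, possibly on different type spaces, and suppose that $\phi$ has a regular tail. The following statements are equivalent.
\begin{enumerate}[(i)]
\item The two arrays of counts have the same law.
\item $\phi=\phi'$ a.e.\ and $\Pi=\Pi'$.
\item $\phi=\phi'$ a.e.\ and $\Psi_*\mu=\Psi'_*\mu'$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app.general}. By (ii), an observer who also knew every event time and every parent could distinguish no more models than one who sees only the counts.

Theorem~\ref{thm.general} also shows when replacing a spatial kernel by a matrix is exact. The answer is the lumpability condition familiar from Markov chains \cite{kemeny}.

\begin{cor}
In model \eqref{eq.uk}, let $\mu>0$ a.e.\ and let $\phi$ have a regular tail. The model is equivalent to one whose types are the $d$ labels themselves if and only if every function $y\mapsto\int_{S_i}f(x,y)dx$ is a.e.\ constant on every cell.
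\end{cor}
\begin{proof}
If the types are the labels, there is one signature per label. By (iii), equivalence then forces $\Lambda_y$ to be a.e.\ constant on each cell. Its mass on the shapes with root label $i$ is $\alpha\int_{S_i}f(x,y)dx$. Conversely, under the stated condition the children of an event in each region form Poisson processes whose intensities almost surely depend only on its time and label.
\end{proof}

Whenever this condition fails, the counts contain information about position within cells. We now determine how much.

\subsection{Isotropic kernels}
Let $\C$ be the smallest $\sigma$-algebra of Lebesgue sets that contains the cells and the null sets and has the following property:
\begin{equation}\label{eq.closure}
u\text{ bounded and $\C$-measurable},\ \ h\in L^1\text{ radial}\quad\Longrightarrow\quad h*u\text{ is $\C$-measurable}.
\end{equation}
It depends on the partition alone.

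\begin{thm}\label{thm.isotropic}
Suppose that at least one cell is bounded and that $\phi$ has a regular tail. Two isotropic Euclidean models are equivalent if and only if
\[
\phi=\phi',\qquad p=p',\qquad f_m=f'_m\ \text{for $p$-a.e.\ }m,\qquad \int_B\mu=\int_B\mu'\ \text{for all }B\in\C,
\]
where densities are compared almost everywhere.
\end{thm}

The triggering mechanism is therefore always identified. To describe what is identified about the background, let $G$ be the group of isometries of $\R^q$ that map each cell to itself, up to null sets. It fixes the centroid of any bounded cell, and is a closed subgroup of the orthogonal group about that point.

\begin{thm}\label{thm.plane}
Suppose that at least one cell is bounded.
\begin{enumerate}[(i)]
\item If $q=2$, then $\C$ consists exactly of the sets that are $G$-invariant up to null sets. The last condition of Theorem~\ref{thm.isotropic} then says that $\mu$ and $\mu'$ have the same average over $G$.
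\item For any $q$, if the centroids of the bounded cells affinely span $\R^q$, then $\C$ contains all Lebesgue sets, and the condition says that $\mu=\mu'$ a.e.
\end{enumerate}
\end{thm}
Both theorems are proved in Appendix~\ref{app.isotropic}. Taking $G$ trivial gives the result in the title.

\begin{cor}\label{cor.two}
Let $S\subset\R^2$ be a bounded region of positive area with no nontrivial symmetry, even up to null sets. If $\phi$ has a regular tail, then for every $\Delta t$ the law of the counts in $S$ and $\R^2\setminus S$ determines $\mu$, $\phi$, $p$ and $(f_m)$ among all isotropic Euclidean models.
\end{cor}

The background is recovered on the whole plane, including points arbitrarily far from $S$. Symmetric regions do worse. A square determines only the average of $\mu$ over its eight symmetries, and a disc determines only the circular averages of $\mu$.

\subsection{Anisotropic kernels and periodic domains}
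Isotropy cannot simply be dropped from Corollary~\ref{cor.two}. If $S\subset\{x_1<0\}$ and children always lie to the right of their parents, then background mass in $\{x_1>0\}$ can be rearranged without changing the counts. It can be dropped when the cells have bounded diameter, as on a grid.

\begin{thm}\label{thm.grid}
Consider two models of the form \eqref{eq.intensity} with $\mu,\mu'>0$ a.e., where $\phi$ has a regular tail. Suppose that one of the following holds.
\begin{enumerate}[(i)]
\item The space is $\R^q$, the cells have uniformly bounded diameters, and the spatial densities are arbitrary.
\item The space is the torus $\R^q/\Z^q$, divided into $L^q$ equal cubes with $L\ge3$. In each model $f_m=f$ does not depend on $m$, and the Fourier coefficients along each coordinate vector $e_j$ satisfy $\hat f(e_j)>|\hat f(ne_j)|$ for $|n|\ge2$.
\end{enumerate}
Then the models are equivalent only if they have the same $\mu$, $\phi$, $p$ and $(f_m)$.
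\end{thm}
The proof is in Appendix~\ref{app.grid}. Case (ii) includes the periodic Gaussian example studied numerically in \cite{uda}.

\section{Parameter estimation}\label{sec.estimation}

\subsection{Estimation procedure}
Identifiability leads to consistent estimation from one long record. For a Euclidean model $\theta$, let $m(\cdot)$ be the quantile function of $p$ and put $\kappa_s=m(s)f_{m(s)}$. We use the metric
\[
\varrho(\theta,\theta')=\|\mu-\mu'\|_1+\|\phi-\phi'\|_1+\int_0^1\|\kappa_s-\kappa'_s\|_1\,ds .
\]
Enumerate as $C_1,C_2,\dots$ the events that prescribe the values of finitely many counts. Given $n$ consecutive bins, let $\widehat{\Pr}_n(C_j)$ be the frequency of $C_j$ among its time shifts that fit in the record, or zero if none fits. Let $\hat\theta_n$ minimize over a class $\Theta$ the loss
\[
\mathcal L_n(\theta)=\sum_{j\ge1}2^{-j}\bigl|\widehat{\Pr}_n(C_j)-{\Pr}_\theta(C_j)\bigr| .
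\]

\begin{cor}\label{cor.consistent}
Let $q=2$ and let one cell be bounded. Let $\Theta$ be a $\varrho$-compact class of isotropic models with $G$-invariant backgrounds. If the true model $\theta_0$ lies in $\Theta$ and its temporal kernel has a regular tail, then $\varrho(\hat\theta_n,\theta_0)\to0$ almost surely.
\end{cor}
\begin{proof}
Generate the marks from uniform variables $s$. The process with background $\mu\wedge\mu'$ and offspring intensity $(\phi\kappa_s)\wedge(\phi'\kappa'_s)$ can be realized as a common subprocess of the models $\theta$ and $\theta'$. Its mean count per bin is
\[
\|\mu\wedge\mu'\|_1\Big/\Bigl(1-\int_0^1\|(\phi\kappa_s)\wedge(\phi'\kappa'_s)\|_1\,ds\Bigr).
\]
As $\theta'\to\theta$, this and the mean count of $\theta'$ both tend to that of $\theta$. The expected number of unshared events per bin therefore tends to zero, so each ${\Pr}_\theta(C_j)$ is continuous in $\theta$.

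The counts are ergodic, being a shift-equivariant function of the i.i.d.\ collections of clusters rooted in successive bins. Hence $\mathcal L_n$ converges almost surely, uniformly in $\theta$, to $\sum_j2^{-j}|{\Pr}_{\theta_0}(C_j)-{\Pr}_\theta(C_j)|$. This limit is continuous, and by Theorems~\ref{thm.isotropic} and \ref{thm.plane} it vanishes only at $\theta_0$. Compactness gives the claim.
\end{proof}

The class $\Theta$ may be infinite-dimensional, and neither the bins nor the cells are refined. Fine detail is nevertheless expensive, as the next bound shows.

\begin{prop}\label{prop.lower}
Let $\phi$ be known, $p=\delta_\alpha$ be known, and $f$ be a known Gaussian density. Let $B$ be a cube inside one cell, let $\mu_0\ge1$ on $B$, and let $s$ be a positive integer. There is $C>0$ such that, for large $n$, every estimator based on $n$ bins satisfies
\[
\sup\bigl\{\E_\mu\|\hat\mu-\mu\|_1:\ \mu=\mu_0+h,\ \operatorname{supp}h\subset B,\ \|h\|_{C^s}\le1\bigr\}\ \ge\ C(\log n)^{-s-1}.
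\]
\end{prop}
The proof is in Appendix~\ref{app.lower}.

\subsection{Application to the ETAS model}
In this subsection the parameter names are those of \cite{uda}. An earthquake of magnitude $M\ge M_0$ triggers others with intensity
\[
\frac{k\,e^{a(M-M_0)}\,e^{-t/\tau}}{(t+c)^{1+\omega}\,\bigl(|x|^2+d\,e^{\gamma(M-M_0)}\bigr)^{1+\rho}},
\]
and $M-M_0$ is exponential with rate $\beta$. We take $k,c,\tau,d,\rho>0$, $\omega>-1$ and $a>\gamma\rho$, so that productivity increases with magnitude. We assume a branching ratio below one and allow any nonzero integrable background.

\begin{cor}
The counts inside and outside any bounded planar region of positive area determine
\[
k,\quad c,\quad \omega,\quad \tau,\quad d,\quad \rho,\quad a/\beta,\quad \gamma/\beta
\]
and the $G$-average of $\mu$, without any record of magnitudes.
\end{cor}
\begin{proof}
Integration over time and space gives the productivity $m=m_0e^{(a-\gamma\rho)(M-M_0)}$, where
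\[
m_0=\frac{\pi k}{\rho\,d^{\rho}}\int_0^\infty e^{-t/\tau}(t+c)^{-1-\omega}dt .
\]
The model thus has the form \eqref{eq.intensity}, and \eqref{eq.tail} holds with $\eta=1/\tau$. Apply Theorems~\ref{thm.isotropic} and \ref{thm.plane}. The function $-\frac{d}{dt}\log\phi=1/\tau+(1+\omega)/(t+c)$ determines $\tau$, $\omega$ and $c$. The Pareto law $p$ determines $m_0$ and $(a-\gamma\rho)/\beta$. The densities
\[
f_m(x)\propto\bigl(|x|^2+d\,(m/m_0)^{\gamma/(a-\gamma\rho)}\bigr)^{-1-\rho}
\]
determine $\rho$, $d$ and $\gamma/(a-\gamma\rho)$. These quantities give $k$, $\gamma/\beta$ and $a/\beta$.
\end{proof}

The only triggering parameter left undetermined is the unit of the magnitude scale.

\section{Discussion}\label{sec.discussion}
Aggregation over a fixed partition does not reduce a Hawkes process to a finite matrix of regional interactions. For isotropic triggering in the plane, the law of the counts retains the entire continuous model, except for what a symmetry of the partition hides. In particular, the within-cell densities that a coarse-grained model has to prescribe are determined by the data when the partition has no symmetry. The extra information is extracted here from the full law of the counts, whereas a coarse-grained model specifies two moments.

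The results have limits. Every event must be counted in some cell, so a finite partition of the plane includes an unbounded outer cell. The delay law must be the same for all events and must have a regular tail, which excludes compactly supported temporal kernels. In the Euclidean results, marks may affect the spatial kernel only through the productivity. Corollary~\ref{cor.consistent} gives no rate, and Proposition~\ref{prop.lower} rules out a general polynomial rate for the background. Finally, for $q\ge3$ we describe $\C$ only under the centroid condition. The theory of Laplacian algebras \cite{mendes} seems the natural setting for the remaining cases.

\begin{appendices}
\section{Proofs of the identifiability results}

\subsection{Proofs for general kernels}\label{app.general}
We first recover the law of a binned cluster, then $\phi$, and then the law of the shape. Throughout we use that, given the shape, the parent-to-child delays are independent with density $\phi$.

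For a nonzero, finitely supported array $a$ on $I\times\Z$, let $\nu(a)$ be the expected number of clusters whose array of counts is $a$.

\begin{lem}\label{lem.levy}
The law of $(X_{i,k})$ and the measure $\nu$ determine each other.
\end{lem}
\begin{proof}
We have $X=\sum_aaN_a$ with independent $N_a\sim\mathrm{Poisson}(\nu(a))$, so $\nu$ determines the law. For finite $W\subset I\times\Z$ and $z\in(0,1]^W$,
\[
\log\E\prod_{w\in W}z_w^{X_w}=\sum_a\nu(a)\Bigl(\prod_{w\in W}z_w^{a_w}-1\Bigr).
\]
The arrays that do not vanish on $W$ have total mass at most $\sum_W\E X_w<\infty$. The coefficients of this series give $\nu\{b:b|_W=a|_W\}$ whenever $W$ contains the support of $a$. These numbers decrease to $\nu(a)$ as $W\uparrow I\times\Z$.
\end{proof}

The next argument is related to the classical fact that expected order statistics determine a distribution \cite{hoeffding}.

\begin{lem}\label{lem.phi}
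If $\nu=\nu'$ and $\phi$ has unbounded support, then $\phi=\phi'$ a.e.
\end{lem}
\begin{proof}
Put $\bar\Phi(t)=\int_t^\infty\phi$ and $a_j(k)=\int_{k-1}^k\bar\Phi(t)^jdt$ for $j,k\ge1$. Let $r_{n,j}$ be the $\Pi$-mass of the shapes with $n+1$ vertices whose root has $j$ children. Since $\mu Q(E)>0$,
\[
r_{n,n}=\frac1{n!}\int e^{-Q(e,E)}\Bigl(\int e^{-Q(e',E)}Q(e,de')\Bigr)^n\mu(de)>0 .
\]
The root is the earliest event of its cluster. Hence $\sum_{j=1}^nr_{n,j}$ is the $\nu$-mass of the arrays of total $n+1$ whose first occupied bin is $0$. The arrays of total $n+1$ with one event in bin $0$ and all others in bins $\ge k$ have mass
\[
b_n(k)=\sum_{j=1}^nr_{n,j}\,a_j(k),
\]
because the last requirement constrains only the children of the root.

The case $n=1$ gives $a_1=a_1'$, so $\phi'$ also has unbounded support. In both models, therefore, $a_j(k)>0$ and $a_{j+1}(k)/a_j(k)\le\bar\Phi(k-1)\to0$. Suppose that $a_1,\dots,a_{n-1}$ agree in the two models. For $j=1,\dots,n-1$ in turn, the formula
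\[
r_{n,j}=\lim_{k\to\infty}\frac{b_n(k)-\sum_{i<j}r_{n,i}a_i(k)}{a_j(k)}
\]
shows that $r_{n,j}$ agrees. Then $r_{n,n}$ agrees, because the sum over $j$ does, and so does $a_n$.

Thus, for $U$ uniform on $(k-1,k)$, the bounded variables $\bar\Phi(U)$ and $\bar\Phi'(U)$ have the same moments and hence the same law. A continuous nonincreasing function on an interval is determined by its distribution, so $\bar\Phi=\bar\Phi'$.
\end{proof}

Many trees contribute to each array of counts. The key step is to show that their contributions cannot cancel. For a rooted forest $F$ on a finite set $V$, write $v^-$ for the parent of $v$. For $k\in\Z^V$ put
\[
W_F(k)=\prod_{v\text{ a root}}e^{-\eta k_v}\prod_{v\text{ not a root}}\phi(k_v-k_{v^-}).
\]
Call $k$ \emph{$M$-separated} if $|k_v-k_w|\ge M$ for all $v\ne w$.

\begin{lem}\label{lem.dominant}
Assume \eqref{eq.tail}. Let $\mathcal F$ be a nonempty family of rooted forests on $V$, all with the same number $\ell$ of components. There is $F^*\in\mathcal F$ such that, for every $M\ge1$, some $M$-separated $k$ satisfies
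\[
W_{F^*}(k)>0,\qquad W_F(k)\le W_{F^*}(k)/M\quad\text{for all }F\in\mathcal F\setminus\{F^*\}.
\]
\end{lem}
\begin{proof}
We call $F^*$ dominant and $k$ a placement for $M$. The proof is by induction on $|V|$, the case $|V|=1$ being trivial.

\emph{Case $\ell=1$.} Let $r$ be the root of some member, and let $j$ be the least number of children of $r$ among the members rooted at $r$. Delete $r$ from the members that attain this minimum. This gives distinct forests on $V\setminus\{r\}$ with $j$ components. Let $T^*-r$ be dominant among them, with placement $k'$ for $2M$. Extend $k'$ by $k_r=-g$ and let $g\to\infty$.

A member not rooted at $r$ has weight zero for large $g$. By \eqref{eq.tail}, a member $T$ rooted at $r$ with $j'$ children of the root has weight
\[
e^{\eta g}\phi(g)^{j'}\bigl(W_{T-r}(k')+o(1)\bigr).
\]
The ratio $W_T/W_{T^*}$ tends to zero if $j'>j$, and to a limit at most $1/(2M)$ if $j'=j$ and $T\ne T^*$. Hence $T^*$ is dominant.

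\emph{Case $\ell\ge2$.} Among all components of all members, choose one with the fewest vertices. Let $A$ be its vertex set and $B=V\setminus A$. The members in which $A$ is the vertex set of a component form a subfamily $\mathcal F_A$. They are pairs $(T,F)$ of a tree on $A$ and a forest on $B$ with $\ell-1$ components.

Let $T^*$ be dominant among the trees that occur, and let $F^*$ be dominant among the forests paired with $T^*$. Choose a placement $k_B$ for $2M$ in the latter family. Let $C\ge1$ bound $W_F(k_B)/W_{F^*}(k_B)$ over all forests $F$ on $B$, and choose a placement $k_A$ for $2CM$ in the former family. Put $k=(k_A,k_B+g)$. Then
\[
W_{(T,F)}(k)=W_T(k_A)\,W_F(k_B)\,e^{-\eta(\ell-1)g},
\]
so $(T^*,F^*)$ exceeds every other member of $\mathcal F_A$ by a factor of at least $2M$.

Now let $H\in\mathcal F\setminus\mathcal F_A$. If a vertex of $A$ has its parent in $B$, then $W_H(k)=0$ for large $g$. Otherwise $A$ contains $j\ge1$ roots of $H$. None of their components lies inside $A$, since by minimality it would then equal $A$. Each of these components therefore has an edge from $A$ to $B$. It follows that $W_H(k)=O(e^{-\eta(\ell-j)g}\phi(g)^j)$ and
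\[
W_H(k)/W_{(T^*,F^*)}(k)=O\bigl(e^{\eta(j-1)g}\phi(g)^j\bigr).
\]
By \eqref{eq.tail2} this tends to zero, both when $\eta=0$ and when $\eta>0$. Hence $(T^*,F^*)$ is dominant.
\end{proof}

\begin{lem}\label{lem.shape}
If $\nu=\nu'$ and $\phi=\phi'$ has a regular tail, then $\Pi=\Pi'$.
\end{lem}
\begin{proof}
Fix a finite set $V$ with labels $i_v\in I$. For a rooted tree $T$ on $V$, let $[T]$ be its shape and $A_T$ the number of its label-preserving automorphisms. For injective $k\in\Z^V$, let $a$ be the array with one event at each $(i_v,k_v)$. Summing over the label-preserving bijections from a cluster to $V$ gives
\[
\nu(a)=\sum_TA_T\,\Pi([T])\,w_T(k),\qquad
w_T(k)=\int_{[0,1)^V}\prod_{v\text{ not the root}}\phi(k_v+u_v-k_{v^-}-u_{v^-})\,du .
\]
Thus $\sum_Tc_Tw_T(k)=0$, where $c_T=A_T\{\Pi([T])-\Pi'([T])\}$.

Both $w_T(k)$ and $W_T(k)$ vanish unless every parent is placed before its children, in which case the root is at $\min_vk_v$. By \eqref{eq.tail} there are $M_0$ and $C$, depending only on $\phi$ and $|V|$, such that
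\[
C^{-1}W_T(k)\le e^{-\eta\min_vk_v}\,w_T(k)\le C\,W_T(k)
\]
for all $T$ and all $M_0$-separated $k$. If $\{T:c_T\ne0\}$ were nonempty, Lemma~\ref{lem.dominant} with large $M$ would make one term of $\sum_Tc_Tw_T(k)$ larger in modulus than all the others together. So every $c_T$ is zero. Every shape arises as some $[T]$.
\end{proof}

The last lemma uses the identifiability of Poisson mixtures \cite{teicher}, whose short proof we include.

\begin{lem}\label{lem.signature}
\begin{enumerate}[(i)]
\item $\Pi=\Pi'$ if and only if $\Psi_*\mu=\Psi'_*\mu'$.
\item For every bounded Borel $h$ on $\Sigma$ there is a Borel $\tilde h$ on $\Sigma$, the same for all models, with $Q(h\circ\Psi)=\tilde h\circ\Psi$.
\end{enumerate}
\end{lem}
\begin{proof}
A shape $\tau$ is specified by its root label $i$ and the numbers $n_\sigma$ of children of the root whose subtrees have shape $\sigma$. Under $\Pi_e$ these numbers are independent Poisson variables with means $\Lambda_e(\sigma)$. Hence
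\begin{equation}\label{eq.poisson}
\Pi_e(\tau)=h_\tau(\Psi(e)),\qquad h_\tau(i',\Lambda)=\one_{i'=i}\,e^{-\|\Lambda\|_1}\prod_\sigma\frac{\Lambda(\sigma)^{n_\sigma}}{n_\sigma!}.
\end{equation}
For a finite measure $\xi$ on $\Sigma$ put $J\xi=(\int h_\tau\,d\xi)_\tau$. For $z\in[0,1]^{\mathbb T}$, the sum of $h_\tau\prod_\sigma z_\sigma^{n_\sigma}$ over the shapes with root label $i$ is
\[
\one_{i'=i}\exp\Bigl(-\sum_\sigma(1-z_\sigma)\Lambda(\sigma)\Bigr).
\]
By uniqueness of Laplace transforms, $J$ is injective. Since $\Pi=J(\Psi_*\mu)$, this proves (i).

An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse \cite[Section 15.A]{kechris}. Since $\Lambda_e=J(\Psi_*Q(e,\cdot))$, part (ii) holds with $\tilde h(i,\Lambda)=\int h\,d(J^{-1}\Lambda)$ on the image of $J$, and $\tilde h=0$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.general}]
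Lemmas~\ref{lem.levy}, \ref{lem.phi} and \ref{lem.shape} show that (i) implies (ii). The converse holds because $\phi$ and $\Pi$ determine $\nu$. Lemma~\ref{lem.signature}(i) shows that (ii) and (iii) are equivalent.
\end{proof}

\subsection{Proofs for isotropic kernels}\label{app.isotropic}
Consider two equivalent Euclidean models, not yet assumed isotropic, where $\phi$ has a regular tail. Theorem~\ref{thm.general} gives $\phi=\phi'$. The productivity $m=\|\Lambda_{(x,m)}\|_1$ is a function of the signature, so the theorem also gives $p=p'$. From now on ``a.e.'' refers to $dx\,p(dm)$. Put
\[
Pv(x,m)=\iint f_m(y-x)\,v(y,m')\,dy\,p(dm'),\qquad \bar f=\int f_m\,p(dm),\qquad \lambda=\sum_{n\ge0}2^{-n}\mu*\bar f^{*n}.
\]
We say that functions $v$ and $v'$ of $(x,m)$ are \emph{matched}, and write $v\mt v'$, if $v=h\circ\Psi$ and $v'=h\circ\Psi'$ a.e.\ for a single Borel function $h$.

\begin{lem}\label{lem.rules}
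\begin{enumerate}[(i)]
\item $\one_{S_i}\mt\one_{S_i}$ and $m\mt m$. Applying one Borel function to countably many matched pairs gives a matched pair. In particular, a.e.\ limits of matched pairs are matched.
\item If $v\mt v'$ are bounded, then $Pv\mt P'v'$.
\item Matched functions have the same joint distribution under $\mu(x)dx\,p(dm)$ and $\mu'(x)dx\,p(dm)$, respectively. The same holds with $\lambda,\lambda'$ in place of $\mu,\mu'$.
\item In an isotropic model, $\lambda>0$ a.e.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) follows from the definition. Part (ii) follows from Lemma~\ref{lem.signature}(ii), since $P=Q/m$ and $P$ ignores null sets. The first claim in (iii) is Theorem~\ref{thm.general}(iii). The second follows from the first and (ii), because
\[
\iint v\,(\mu*\bar f^{*n})\,dx\,p(dm)=\iint(P^nv)\,\mu\,dx\,p(dm).
\]
For (iv), let $g=\min(\bar f,1)$. The function $g*g\le\bar f^{*2}$ is continuous, and by symmetry it equals $\int g^2>0$ at the origin. So there is $\delta>0$ such that $\bar f^{*2n}>0$ on the ball of radius $n\delta$ for every $n\ge1$.
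\end{proof}

Assume now that both models are isotropic. At low frequencies every radial kernel acts like a function of the Laplacian. The next lemma exploits this without using moments of the kernel. For bounded $u(x)$ with compact support, define the polynomials
\[
D_ju(x)=\int|x-y|^{2j}\,u(y)\,dy .
\]
Let $Ku=\bar f*u$, a self-adjoint contraction on $L^2(\R^q)$. For $\varepsilon=1/2,1/3,\dots$ put
\[
\chi_\varepsilon(s)=(s-1+\varepsilon)_+,\qquad R_\varepsilon u(x,m)=\bigl(f_m*\chi_\varepsilon(K)u\bigr)(x).
\]

\begin{lem}\label{lem.low}
Let $u(x)$ be bounded with compact support.
\begin{enumerate}[(i)]
\item If $u\mt u$, then $R_\varepsilon u\mt R'_\varepsilon u$.
\item There are Borel functions $b_{j,\varepsilon}(m)$, depending only on $f_m$ and $\bar f$, with the following property. For fixed $m$ they are positive for small $\varepsilon$, and for each $n\ge0$,
\begin{equation}\label{eq.expansion}
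R_\varepsilon u(x,m)=\sum_{j=0}^n(-1)^jb_{j,\varepsilon}(m)\,D_ju(x)+o\bigl(b_{n,\varepsilon}(m)\bigr)
\end{equation}
as $\varepsilon\to0$, locally uniformly in $x$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The functions $P^{n+1}u=f_m*K^nu$ are matched with their primed versions. Approximate $\chi_\varepsilon$ uniformly on $[-1,1]$ by polynomials. The corresponding linear combinations converge in $L^2(dx\,p(dm))$ to $R_\varepsilon u$ and $R'_\varepsilon u$, and hence a.e.\ along a subsequence.

(ii) By Fourier inversion,
\[
R_\varepsilon u(x,m)=\iint u(y)\,w(\xi)\cos\bigl(\xi\cdot(x-y)\bigr)\,d\xi\,dy,\qquad w=(2\pi)^{-q}\,\widehat{f_m}\;\chi_\varepsilon\bigl(\widehat{\bar f}\,\bigr).
\]
The function $\widehat{\bar f}$ is real, radial and continuous. It equals $1$ only at the origin and vanishes at infinity. Thus $w$ is radial and supported in a ball of radius $\delta_\varepsilon\to0$. Since $\widehat{f_m}$ is continuous and equals $1$ at the origin, $w$ is nonnegative and nonzero for small $\varepsilon$.

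Put $b_{j,\varepsilon}(m)=\int w(\xi)\,\xi_1^{2j}d\xi/(2j)!$. Radial symmetry gives
\[
\frac1{(2j)!}\int w(\xi)(\xi\cdot z)^{2j}d\xi=b_{j,\varepsilon}(m)\,|z|^{2j}.
\]
Taylor's formula for the cosine now gives \eqref{eq.expansion}, with a remainder at most $b_{n+1,\varepsilon}(m)D_{n+1}|u|(x)$ in modulus. Finally, $b_{n+1,\varepsilon}(m)\le\delta_\varepsilon^2\,b_{n,\varepsilon}(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.isotropic}]
Let $S$ be a bounded cell with centroid $o$, and put $\psi(x)=|x-o|^2$. Suppose first that the models are equivalent. We already know that $\phi=\phi'$ and $p=p'$.

\emph{Step 1: $\psi\mt\psi$.} The function $D_0\one_S$ is constant, and $D_1\one_S=|S|\psi+\text{const}$. By \eqref{eq.expansion} with $n=1$,
\[
R_\varepsilon\one_S(x,m)=A_\varepsilon(m)-|S|\,b_{1,\varepsilon}(m)\bigl(\psi(x)+o(1)\bigr)
\]
for some $A_\varepsilon(m)$. The coefficients depend on the unknown kernel, so we remove them by standardizing.

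Let $M_\varepsilon(m)$ and $s_\varepsilon(m)$ be the mean and standard deviation of $R_\varepsilon\one_S(\cdot,m)$ under the probability density proportional to $\lambda\one_S$. By Lemmas~\ref{lem.low}(i) and \ref{lem.rules}(iii), the triple $(m,\one_S,R_\varepsilon\one_S)$ has the same distribution in both models. Hence $M_\varepsilon=M'_\varepsilon$ and $s_\varepsilon=s'_\varepsilon$ for $p$-a.e.\ $m$. Therefore $(M_\varepsilon-R_\varepsilon\one_S)/s_\varepsilon$ is matched with its primed version. Here and below a quotient with zero denominator is set to zero.

As $\varepsilon\to0$, this function converges pointwise to the standardization of $\psi$, whose variance is positive because spheres are null sets. Thus $\psi\mt C_1\psi+C_0$ for constants $C_1>0$ and $C_0$. Now use Lemma~\ref{lem.rules}(iii) and (iv). Comparing essential infima over $\R^q$ gives $C_0=0$. Comparing essential suprema over $S$, which are finite and positive, gives $C_1=1$.

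\emph{Step 2: the spatial kernels agree.} By Step 1, every Borel function of $(\psi,m)$ is matched with itself. Let $g=e^{-\psi}$. Then $Pg\mt P'g$. Also $Pg\mt Pg$, because $Pg=f_m*g$ is a function of $(\psi,m)$. Hence $0\mt P'g-Pg$, and Lemma~\ref{lem.rules}(iii) and (iv) give $f_m*g=f'_m*g$ a.e. The Fourier transform of $g$ has no zeros, so $f_m=f'_m$ for $p$-a.e.\ $m$.

\emph{Step 3: the backgrounds agree on $\C$.} Let $\mathcal V$ be the family of Lebesgue sets $B\subset\R^q$ with $\one_B\mt\one_B$. It is a $\sigma$-algebra containing the cells, the null sets and the balls about $o$. A function $u(x)$ is $\mathcal V$-measurable exactly when $u\mt u$.

Let $u$ be bounded, $\mathcal V$-measurable and compactly supported. By Step 2, $R_\varepsilon$ and $b_{j,\varepsilon}$ are the same in both models. By \eqref{eq.expansion},
\[
(-1)^nD_nu=\lim_{\varepsilon\to0}\frac{R_\varepsilon u-\sum_{j<n}(-1)^jb_{j,\varepsilon}D_ju}{b_{n,\varepsilon}},
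\]
so induction on $n$ shows that every $D_nu$ is $\mathcal V$-measurable. A continuous radial function $h(z)$ is a locally uniform limit of polynomials in $|z|^2$, so $h*u$ is $\mathcal V$-measurable. This extends to integrable radial $h$ by approximation in $L^1$, and to all bounded $\mathcal V$-measurable $u$ by truncation to balls about $o$. Thus $\mathcal V$ has property \eqref{eq.closure}, and $\C\subset\mathcal V$. Lemma~\ref{lem.rules}(iii) gives $\int_B\mu=\int_B\mu'$ for $B\in\C$.

\emph{Step 4: the converse.} Suppose that the stated conditions hold. Then $u_\tau(x)=\int\Pi_{(x,m)}(\tau)\,p(dm)$ is the same in both models. We show by induction on the size of $\tau$ that it is $\C$-measurable.

For fixed $m$ and each subtree $\sigma$ attached to the root, $\Lambda_{(x,m)}(\sigma)=m\,(f_m*u_\sigma)(x)$ is $\C$-measurable in $x$ by \eqref{eq.closure}. By \eqref{eq.poisson} and $\|\Lambda_{(x,m)}\|_1=m$, so is $\Pi_{(x,m)}(\tau)$. The $\C$-measurable functions form a closed subspace of $L^2(e^{-\psi}dx)$, so the integral over $m$ is also $\C$-measurable. Hence $\Pi(\tau)=\int u_\tau\mu=\int u_\tau\mu'=\Pi'(\tau)$, and Theorem~\ref{thm.general} applies.
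\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.plane}]
If $u$ is bounded, $\C$-measurable and compactly supported, then $D_nu$ is $\C$-measurable, as one sees by truncating $|z|^{2n}$ in \eqref{eq.closure}. In particular, the squared distance to the centroid of any bounded cell is $\C$-measurable. Under the hypothesis of (ii), differences of these functions and the constants span all affine functions. This proves (ii).

For (i), the sets that are $G$-invariant up to null sets form a $\sigma$-algebra that contains the cells and has property \eqref{eq.closure}. It therefore contains $\C$.

For the reverse inclusion, use the complex coordinate $z=re^{i\vartheta}$ about the centroid of a bounded cell. Functions of $r$ are $\C$-measurable. For $n\ge1$ define the real vector space
\[
V_n=\{\zeta\in\mathbb C:\ \re(\bar\zeta e^{in\vartheta})\text{ is $\C$-measurable}\}.
\]
A bounded function $u$ has, on almost every circle, the Fourier series
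\[
u_0(r)+\sum_{n\ge1}\re\bigl(\overline{u_n(r)}\,e^{in\vartheta}\bigr),\qquad u_n(r)=\frac1\pi\int_0^{2\pi}u(re^{i\vartheta})\,e^{in\vartheta}d\vartheta\quad(n\ge1).
\]
We claim that, if $u$ is $\C$-measurable, then
\begin{equation}\label{eq.modes}
u_n(r)\in V_n\quad\text{for a.e.\ }r\text{ and every }n\ge1 .
\end{equation}
Suppose that this holds below $n$. The terms of order below $n$ are then $\C$-measurable. Subtract them from $u$ and multiply by $\one_{a<r<b}$ to obtain $\tilde u$. In the expansion of $|z-w|^{2n}=(z-w)^n(\bar z-\bar w)^n$, every monomial in $w,\bar w$ other than $w^n$ and $\bar w^n$ has angular frequency below $n$ in modulus, and so integrates to zero against $\tilde u$. Hence
\[
D_n\tilde u(z)=2(-1)^nr^n\re(\bar\zeta e^{in\vartheta}),\qquad \zeta=\pi\int_a^bu_n(s)\,s^{n+1}ds .
\]
Thus $\zeta\in V_n$ for all $0<a<b$, and Lebesgue's differentiation theorem gives \eqref{eq.modes}.

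If every $V_n$ is $\{0\}$, then $\C$ consists of the radial sets, and we put $H=O(2)$. Otherwise let $N$ be the least index with $V_N\ne\{0\}$, and rotate coordinates so that $1\in V_N$. For $n>N$ and $\zeta\in V_n$, the function
\[
2\cos(N\vartheta)\re(\bar\zeta e^{in\vartheta})=\re(\bar\zeta e^{i(n+N)\vartheta})+\re(\bar\zeta e^{i(n-N)\vartheta})
\]
is $\C$-measurable, so \eqref{eq.modes} gives $\zeta\in V_{n-N}$. By iteration, $V_n=\{0\}$ unless $N$ divides $n$, and $V_{jN}\subset V_N$. There are two cases.
\begin{itemize}
\item If $V_N=\R$, the $\C$-measurable functions are exactly the functions of $(r,\cos N\vartheta)$. Let $H$ be the dihedral group of order $2N$ that preserves them.
\item If $V_N=\mathbb C$, they are exactly the functions of $(r,e^{iN\vartheta})$. Let $H$ be the rotation group of order $N$.
\end{itemize}
In every case $\C$ consists of the $H$-invariant sets, up to null sets. The cells belong to $\C$, so $H\subset G$. Every $G$-invariant set is therefore $H$-invariant and belongs to $\C$. Finally, two integrable functions have equal integrals over all $G$-invariant sets exactly when their averages over the compact group $G$ agree.
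\end{proof}

\subsection{Proofs for anisotropic kernels and periodic domains}\label{app.grid}
\begin{proof}[Proof of Theorem~\ref{thm.grid}]
The equalities $\phi=\phi'$ and $p=p'$ and Lemma~\ref{lem.rules}(i)--(iii) do not use isotropy, and they hold on the torus with the same proofs. It suffices to show that each coordinate of $x$ is matched with itself. Indeed, Lemma~\ref{lem.rules}(iii) then gives $\mu=\mu'$. For every bounded $u(x)$ we also get $Pu\mt Pu$ and $Pu\mt P'u$, so $Pu=P'u$ a.e. A countable measure-determining family of functions $u$ gives $f_m=f'_m$ for $p$-a.e.\ $m$. We treat the first coordinate.

(i) Choose a point in each cell, and let $b(x)$ be the first coordinate of the point chosen in the cell of $x$. Then $b\mt b$, and $\beta(x)=b(x)-x_1$ is bounded. Fix a cell $S$. Let $Y$ have density proportional to $\mu\one_S$, and let $Z_n$ be independent of $Y$ with density $f_m*\bar f^{*(n-1)}$.

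For each rational $t$, the function $\Pr(b(x+Z_n)>t)=P^n\one_{b>t}(x,m)$ is matched with its primed version. By Lemma~\ref{lem.rules}(iii), its average $\Pr(b(Y+Z_n)>t)$ is the same in both models for $p$-a.e.\ $m$. The difference $b(x+Z_n)-b(Y+Z_n)$ is bounded for fixed $x$, so Fubini's theorem gives
\begin{align*}
v_n(x,m)&:=\int_\R\bigl\{\Pr(b(x+Z_n)>t)-\Pr(b(Y+Z_n)>t)\bigr\}dt\\
&=x_1-\E Y_1+\E\bigl[\beta(x+Z_n)-\beta(Y+Z_n)\bigr].
\end{align*}
The integrand is a difference of monotone functions, so the integral is an iterated limit of Riemann sums over rational $t$. Hence $v_n\mt v'_n$.

The last expectation tends to zero. To see this, note that $\bar f^{*2}$ dominates a nonzero continuous nonnegative function, and hence a positive multiple of the uniform density $U$ on some cube. So $\bar f^{*2n}$ is a mixture of densities with a convolution factor $U^{*j}$, where $j$ is binomial and tends to infinity in probability. The density $U^{*j}$ is a product of unimodal densities whose maxima tend to zero, so $\|U^{*j}(\cdot-z)-U^{*j}\|_1\to0$ for every $z$.

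It follows that $x_1\mt x_1+C$ for a constant $C$. Comparing essential suprema over $S$ gives $C=0$.

(ii) The function $u(x)=\exp\{2\pi i(\lfloor Lx_1\rfloor+\tfrac12)/L\}$ is constant on cells, so $P^nu\mt P'^nu$. Its Fourier series contains only the frequencies $le_1$ with $l\equiv1\pmod L$. The coefficient at $l=1$ is $(L/\pi)\sin(\pi/L)>0$, and every other such $l$ has $|l|\ge2$. By the hypothesis on $\hat f$, the function $P^nu/\hat f(e_1)^n$ converges in $L^2$ to a positive multiple of $e^{2\pi ix_1}$. Along a subsequence, $P^nu/|P^nu|\to e^{2\pi ix_1}$ a.e.\ in both models. Hence $e^{2\pi ix_1}\mt e^{2\pi ix_1}$.
\end{proof}

\section{Proof of the lower bound}\label{app.lower}
\begin{proof}[Proof of Proposition~\ref{prop.lower}]
Take coordinates along the edges of $B$, and cut $B$ into $N+1$ equal slabs orthogonal to the first axis. In each slab place a fixed smooth product bump, compressed in the first coordinate and scaled to height $C_1N^{-s}$. Some linear combination $h$ of these bumps, with largest coefficient of modulus one, satisfies the $N$ linear conditions
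\[
\int h(x)\,x_1^j\,dx_1=0,\qquad 0\le j<N .
\]
For small $C_1$ we have $\|h\|_{C^s}\le1$ and $\|h\|_1\ge C_2N^{-s-1}$ with $C_2>0$. We compare the backgrounds $\mu_0$ and $\mu_0+h$.

Write $|\tau|$ for the number of vertices of a shape. For $x\in B$, formula \eqref{eq.poisson} expresses $\Pi_x(\tau)$ as a constant times a monomial in the quantities $\Lambda_x(\sigma)=\alpha\int f(y-x)\Pi_y(\sigma)dy$. These extend to entire functions of $x_1$. For $x_1$ in a bounded complex set, $\int|f(y-x)|dy$ is bounded. Since $\sum_\sigma|\sigma|\Pi_y(\sigma)=1/(1-\alpha)$, there is $C_3$ such that on this set
\[
\sum_\sigma|\sigma|\,|\Lambda_x(\sigma)|\le C_3,\qquad \sum_\tau|\tau|\,|\Pi_x(\tau)|\le(1+C_3)e^{C_3}.
\]
By Cauchy's estimates, the Taylor polynomial of $\Pi_x$ in $x_1$ of degree $N-1$ has error $O(2^{-N})$ in this weighted norm, uniformly on $B$. The function $h$ annihilates that polynomial, so
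\[
\sum_\tau|\tau|\,|\Pi(\tau)-\Pi'(\tau)|=O(2^{-N}).
\]
When the root time is distributed by Lebesgue measure, the event that a cluster of shape $\tau$ meets $n$ given bins has measure at most $n|\tau|$. The two Poisson processes of labelled, timed clusters that meet the record thus have intensities differing by $O(n2^{-N})$ in total variation. The same bound holds for the laws of the data. With $N=\lceil2\log_2n\rceil$ it tends to zero, and Le Cam's two-point inequality bounds the maximal risk below by $\|h\|_1/4$ for large $n$.
\end{proof}
\end{appendices}

\end{document}
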